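\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kl}{\mathsf{kl}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\hn}{\widehat{\nu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eMK}{\varepsilon_{M,K}}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal stopping with rare payoffs]{Optimal stopping with rare payoffs:
relative accuracy via entropic pseudo-regression}
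\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that regression Monte Carlo can solve optimal stopping problems to a
prescribed \emph{relative} accuracy at a cost that does not depend on how small
the value is. The algorithm uses $K$ basis functions and the one-step simulator
of an arbitrary Markov chain. It needs no importance function, change of
dynamics or transition density. It is a variant of the pseudo regression of
Bayer, Redmann and Schoenmakers in which the sampling measures are computed from
the basis and the squared loss is replaced by relative entropy. If the
continuation values are close to nonnegative functions in the span, and steps
that multiply the value by more than $B$ contribute little, then the leading
relative error with $M$ samples at each of $\J$ dates is $\J\sqrt{BK\ln M/M}$.
The induced stopping rule is nearly optimal in the relative sense too. For fixed
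$\J$ and small tolerance its sample cost is optimal up to logarithms. As an
application, deep out-of-the-money Bermudan options on a fixed number of
Black--Scholes assets are priced with a polynomial basis at a cost
polylogarithmic in the inverse price.
\end{abstract}
\maketitle

\section{Introduction}

When the state space is too large for a grid, optimal stopping problems are
usually solved by combining the Bellman recursion with regression on simulated
data \cite{LS,TV}. The error theory of these methods, see for instance
\cite{Eg,Za}, bounds absolute errors. Such bounds say little when the payoff is
collected only on a rare event, as for a deep out-of-the-money Bermudan option.
The value $Y_0$ is then so small that the estimate $0$ is accurate in the
absolute sense, and an affordable set of trajectories may contain no payoff at
all.

Bayer, Redmann and Schoenmakers \cite{BRS} exploit the fact that the regression
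at date $j$ need not use the law of the state $X_j$. In their \emph{pseudo
regression}, $M$ starting points are drawn from a freely chosen measure $\mu_j$
and moved by one step. The part of the squared loss that does not involve the
response is integrated exactly. In \cite[Section~7]{BRS} they suggest that the
freedom to choose $\mu_j$ should help with rare payoffs, and leave this open.
With $K$ basis functions and $\J$ dates, their error bounds have the form
\[
C^{\J}\Bigl(\sqrt{K/M}+\text{projection error}\Bigr).
\]
Whatever the $\mu_j$, this certifies relative accuracy only for $M$ of order at
least $Y_0^{-2}$.

There are two difficulties. The first is where to sample. The states that matter
are singled out by the value function, which is the unknown. The second is
specific to dynamic programming. A least-squares fit spreads errors from rare
states of large value to typical states of tiny value. The maximum in the
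Bellman recursion keeps the positive part of these errors, and the resulting
bias can exceed $Y_0$ by any factor, even if all expectations are computed
exactly (Example~\ref{ex:ls}).

We resolve the first difficulty by choosing $\mu_j$ to be adequate for all
functions in the span of the basis at once. We resolve the second by regressing
with the loss $u-y\ln u$ and measuring errors in relative entropy. Conditional
expectation, the maximum with the payoff, and this regression all pass on an
earlier error with factor at most one. Relative entropy is also homogeneous of
degree one, so that its natural unit is $Y_0$. We call the method \emph{entropic
pseudo regression} and prove the following.

\begin{itemize}
\item Its relative error is at most a constant times
\[
\J\sqrt{\frac{BK\ln M}{M}}+\frac{\J^2BK^2\ln^2M}{M}+\sqrt{\varrho(B)\ln M},
\]
and its stopping rule loses at most $\J$ times this fraction of $Y_0$
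(Theorem~\ref{thm:main}). Here $\varrho(B)$ is the relative approximation error
of the basis plus the relative contribution of single steps that multiply the
value by more than $B$.
\item It runs in polynomial time. For fixed $\J$ and small $\varepsilon$, it
finds a $(1-\varepsilon)$-optimal rule with about $BK/\varepsilon^2$ simulator
calls, which is optimal up to logarithms (Section~\ref{sec:cost}).
\item Linearity of the model is essential. If the continuation values are only
\emph{positive parts} of functions in the span, every algorithm needs of the
order of $1/Y_0$ calls (Proposition~\ref{prop:lower}).
\item For monotone payoffs in the Black--Scholes model, including the max-call
of \cite{BRS}, the hypotheses can be verified for a polynomial basis. In fixed
dimension the cost is polynomial in $1/\varepsilon$, in the number of dates and
in $\ln(1/Y_0)$ (Theorem~\ref{thm:bs}).
\end{itemize}

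We know of no earlier relative error bound for regression-based optimal stopping
that is uniform in the rarity of the payoff. Bolia, Glasserman and Juneja
\cite{BGJ} use approximate value functions to change the dynamics. Del Moral, Hu
and Oudjane \cite{DHO} combine the stochastic mesh, which uses transition
densities, with particles guided by a given multiplicative criterion. Splitting
methods for rare event probabilities depend on a good importance function
\cite{DD}. Cheng and Weare \cite{CW} obtain relative accuracy from short
trajectories for policy evaluation on a finite state space, with asymptotic
variance polynomial in the number of states. Logarithmic losses were used for
fitted $Q$-iteration under Bellman completeness in \cite{Ay}, and entropy
projections for occupancy ratios without completeness in \cite{LK}.

Two classical tools enter the construction. The sampling measures are the
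$\ell_1$ weights of Lewis \cite{Le}, which we compute and use as Cohen and Peng
do \cite{CP}. The stability of the regression step is the four points property
of Csisz\'ar and Tusn\'ady \cite{CT}.

\subsection*{Outline of the paper}
Section~\ref{sec:recap} fixes the setting and shows how least squares fails.
Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:acc} states
its accuracy. Upper and lower bounds on the cost follow in
Section~\ref{sec:cost}, the application in Section~\ref{sec:bs}, and conclusions
in Section~\ref{sec:concl}. The longer proofs are in the Appendix.

\section{Recap of optimal stopping in discrete time}\label{sec:recap}

\subsection{The Bellman recursion}
Let $X_0=x_0,X_1,\dots,X_\J$, $\J\ge1$, be a Markov chain on a measurable space.
Write $P_j$ for the kernel from date $j$ to date $j+1$, $\nu_j$ for the law of
$X_j$, and $\nu(\varphi)=\int\varphi\,d\nu$. The payoffs satisfy $f_j\ge0$ and
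$\nu_j(f_j)<\infty$. The value and continuation functions are
\[
v_\J=f_\J,\qquad c_j=P_jv_{j+1},\qquad v_j=\max(f_j,c_j),\qquad j<\J.
\]
Then $Y_0:=v_0(x_0)=\sup_\tau\E f_\tau(X_\tau)$, which we assume to be positive.
Since $v_j(X_j)$ is a supermartingale,
\begin{equation}\label{eq:mass}
\max\bigl(\nu_j(f_j),\nu_j(c_j)\bigr)\le\nu_j(v_j)\le Y_0 .
\end{equation}
The chain is accessed only through \emph{simulator calls}, each returning an
independent sample from $P_j(x,\cdot)$.

Let $\V=\operatorname{span}\{\psi_1,\dots,\psi_K\}$ be a space of measurable
functions containing the constants, and let $\V_+$ be the set of its nonnegative
elements. The $\psi_k$ themselves may change sign. They may also depend on the
date, which we suppress.

\subsection{Least-squares regression with rare payoffs}
With infinitely many trajectories, the algorithm of Tsitsiklis and Van Roy
replaces $P_j$ in the recursion by $P_j$ followed by the orthogonal projection
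onto $\V$ in $L^2(\nu_j)$.

\begin{example}\label{ex:ls}
Let $X_1=0$ with probability $q$, let $X_1=\pm1$ with probability $(1-q)/2$ each,
and let $X_2=X_1$. Take $f_0=0$, $f_1=q$ and $f_2=q+\alpha1_{\{0\}}$ with
$\alpha=q^{1/4}$. Then $c_1=f_2$ and $Y_0=q(1+\alpha)$. The constant $q$
approximates $c_1$ in $L^1(\nu_1)$ within $\alpha Y_0$.

Now let $\psi_1=1$ and $\psi_2(x)=1_{\{0\}}(x)+\sqrt q\,x$. The projection of
$c_1$ is $q+\alpha q+\frac\alpha2(\psi_2-q)$, which exceeds $\alpha\sqrt q/2$ at
$x=1$. The computed price is therefore at least $(1-q)\alpha\sqrt q/4$. As
$q\to0$, the relative approximation error tends to zero and the relative pricing
error tends to infinity.
\end{example}

\section{The entropic pseudo regression approach}\label{sec:alg}

Fix $M\ge3$. The algorithm has a forward pass, which does not use the payoff,
and a backward pass, which does not use the simulator.

\subsection{The sampling measures}
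At date $j$ we hold points $x_{j,n}$ with weights $w_{j,n}>0$, $n=1,\dots,M$,
starting from $x_{0,n}=x_0$ and $w_{0,n}=1/M$. Put
\[
\hn_j=\sum_nw_{j,n}\delta_{x_{j,n}},\qquad
\W_j=\bigl\{(w_{j,n}\,g(x_{j,n}))_{n\le M}:g\in\V\bigr\}\subset\R^M .
\]
Choose a probability vector $\mu_j$ with positive entries such that
\begin{equation}\label{eq:lewis}
\max_n\Bigl(\frac{z_n}{\mu_{j,n}}\Bigr)^2\le2K\sum_n\frac{z_n^2}{\mu_{j,n}}
\qquad\text{for all }z\in\W_j .
\end{equation}
To see that this is possible, let $e_n\in\R^k$, $k\le K$, be the rows of a matrix
whose columns are a basis of $\W_j$. They are nonzero because $1\in\V$. There are
positive numbers $\omega_n$, the $\ell_1$ Lewis weights, with
\[
e_n^\top\Bigl(\sum_ie_ie_i^\top/\omega_i\Bigr)^{-1}e_n=\omega_n^2 ,
\]
see \cite[Corollary~3.4]{CP}. Taking a trace gives $\sum_n\omega_n=k$. By
Cauchy--Schwarz, $\omega/k$ satisfies \eqref{eq:lewis} with $k$ in place of $2K$.
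Any probability vector within a factor $2^{1/3}$ of it satisfies
\eqref{eq:lewis}.

Next, independently for $m=1,\dots,M$, set
\begin{equation}\label{eq:forward}
I_{j,m}\sim\mu_j,\qquad x_{j+1,m}\sim P_j(x_{j,I_{j,m}},\cdot),\qquad
w_{j+1,m}=\frac{w_{j,I_{j,m}}}{M\mu_{j,I_{j,m}}}.
\end{equation}
Let $\F_j$ be the $\sigma$-field generated by the construction up to $\hn_j$. For
$\varphi\ge0$,
\begin{equation}\label{eq:unbiased}
\E[\hn_{j+1}(\varphi)\mid\F_j]=\hn_j(P_j\varphi),\qquad\text{hence}\qquad
\E\,\hn_j(\varphi)=\nu_j(\varphi).
\end{equation}

\subsection{Entropic variant of Tsitsiklis--Van Roy}
Let $S=\sum_{j=0}^\J\hn_j(f_j)$. If $S=0$, return $\overline c_j=0$ for all $j$.
Otherwise let $\eta$ be the integer power of $2$ with $S/(2M^2)<\eta\le S/M^2$,
and define the convex sets
\[
\U_j=\U_j(\eta)=(2\eta\one+\W_j)\cap[\eta,M^3\eta]^M,\qquad\one=(1,\dots,1).
\]
The shift and the box keep all logarithms of ratios of order $\ln M$.

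Start with $V_{\J,n}=w_{\J,n}f_\J(x_{\J,n})$. For $j=\J-1,\dots,0$, each point
receives as its response the total weighted value of its offspring,
\begin{equation}\label{eq:response}
y_{j,n}=\sum_{m:\,I_{j,m}=n}V_{j+1,m}.
\end{equation}
The regression step is the convex problem
\begin{equation}\label{eq:regression}
\text{minimize}\quad\sum_n\bigl(u_n-y_{j,n}\ln u_n\bigr)\quad\text{over }u\in\U_j .
\end{equation}
As in \cite{BRS}, the term without the response is an exact integral, here
against $\hn_j$, and only the other term is sampled from $\mu_j$. We accept any
$u_j\in\U_j$ with
\begin{equation}\label{eq:vi}
\sum_n\Bigl(\frac{y_{j,n}}{u_{j,n}}-1\Bigr)(u_n-u_{j,n})\le\eta
\qquad\text{for all }u\in\U_j .
\end{equation}
An exact minimizer satisfies this with $0$ on the right. Finally choose
$\overline c_j\in\V$ and define $V_j$ by
\begin{equation}\label{eq:update}
u_{j,n}=w_{j,n}\overline c_j(x_{j,n})+2\eta,\qquad
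V_{j,n}=\max\bigl(w_{j,n}f_j(x_{j,n}),u_{j,n}\bigr).
\end{equation}
All choices are made by measurable rules. With $\overline c_\J=0$, the outputs are
\[
\overline Y_0=\max\bigl(f_0(x_0),\overline c_0(x_0)\bigr),\qquad
\overline\tau=\min\{j:f_j(X_j)\ge\overline c_j(X_j)\},
\]
where $X$ is a new, independent trajectory.

\begin{algorithm}
\DontPrintSemicolon
\KwData{$M$, $x_0$, the simulator, $\psi_1,\dots,\psi_K$, $f_0,\dots,f_\J$.}
\KwResult{Continuation functions $\overline c_0,\dots,\overline c_{\J-1}$.}
\For{$j\leftarrow0$ \KwTo $\J-1$}{
 Compute $\mu_j$ satisfying \eqref{eq:lewis}\;
 Draw the next points and weights by \eqref{eq:forward}\;}
Compute $S$, $\eta$ and $V_\J$\;
\For{$j\leftarrow\J-1$ \KwTo $0$}{
 Form the responses \eqref{eq:response}\;
 Solve \eqref{eq:regression} to the accuracy \eqref{eq:vi}\;
 Define $\overline c_j$ and $V_j$ by \eqref{eq:update}\;}
\caption{Entropic pseudo regression}\label{alg:main}
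\end{algorithm}

\section{Accuracy analysis of entropic pseudo regression}\label{sec:acc}

\subsection{Stability of the backward step}
For $a,u\ge0$ let $\kl(a\|u)=a\ln(a/u)-a+u$, with $\kl(0\|u)=u$ and
$\kl(a\|0)=\infty$ for $a>0$. For vectors let $\KL(a\|u)=\sum_n\kl(a_n\|u_n)$.
The target of the regression and the ideal responses are
\[
a_{j,n}=w_{j,n}c_j(x_{j,n}),\qquad
y^*_{j,n}=\sum_{m:\,I_{j,m}=n}w_{j+1,m}v_{j+1}(x_{j+1,m}),
\]
and $\E[y_j^*\mid\F_j]=a_j$. We measure the error by $D_j=\KL(a_j\|u_j)$ and put
$D_\J=0$.

\begin{lemma}\label{lem:stable}
If $S>0$, then for every $j<\J$ and every $u^\circ\in\U_j$,
\[
D_j\le D_{j+1}+\KL(a_j\|u^\circ)
+\sum_n(y^*_{j,n}-a_{j,n})\ln\frac{u_{j,n}}{u_n^\circ}+\eta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:stable}. The previous error has coefficient
one, and only the true function $c_j$ has to be approximated. The noise
$y_j^*-a_j$ involves only the true function $v_{j+1}$, so it does not matter that
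the later regressions used descendants of the same points.

\subsection{Convergence of the algorithm}
For $B\ge1$ define the \emph{defect}
\begin{equation}\label{eq:defect}
\varrho(B)=\frac1{Y_0}\sum_{j<\J}\Bigl\{
\inf_{g\in\V_+}\nu_j\bigl((\sqrt{c_j}-\sqrt g)^2\bigr)
+\E\bigl(v_{j+1}(X_{j+1})-Bc_j(X_j)\bigr)^+\Bigr\}.
\end{equation}

\begin{theorem}[Relative accuracy]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $B\ge1$,
$M\ge3$, $L=\ln M$, and suppose that
\[
\eMK:=\J\sqrt{\frac{BKL}{M}}+\frac{\J^2BK^2L^2}{M}+\sqrt{L\varrho(B)}\le c .
\]
Then, with probability at least $9/10$, Algorithm~\ref{alg:main} satisfies
\begin{align}
\max_{j<\J}\hn_j\bigl(|\overline c_j-c_j|\bigr)&\le C\eMK Y_0,\label{eq:cont}\\
|\overline Y_0-Y_0|&\le C\eMK Y_0,\label{eq:price}\\
\E\bigl[f_{\overline\tau}(X_{\overline\tau})\mid\F_\J\bigr]
&\ge(1-C\J\eMK)\,Y_0 .\label{eq:rule}
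\end{align}
\end{theorem}

The proof occupies Appendices~\ref{app:noise}--\ref{app:rule}. The payoffs need
not be bounded, and there is no condition on Gram matrices or density ratios.
The algorithm is not told $B$, $\varrho(B)$ or the size of $Y_0$.

\begin{remark}
The first term in \eqref{eq:defect} is at most the $L^1(\nu_j)$ distance from
$c_j$ to $\V_+$. It vanishes if $c_j\in\V$. The space $\V$ need not be invariant
under the Bellman operator.

The second term is small when the rare event builds up over several steps. It
vanishes on every tree or lattice whose nonzero transition probabilities are at
least $1/B$, although the payoff may then have probability $B^{-\J}$. Some such
condition is needed, because a simulator cannot reveal a single transition of
probability $q$ in much fewer than $1/q$ calls. For processes in continuous time
one can insert dates with zero payoff, as in Section~\ref{sec:bs}.
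\end{remark}

\section{Computational cost}\label{sec:cost}

We charge one unit for a simulator call, for an evaluation of a basis or payoff
function, and for an elementary operation on real numbers, including roots,
logarithms and rounding.

\subsection{Upper bounds}

\begin{proposition}\label{prop:cost}
For $M\ge K$, Algorithm~\ref{alg:main} makes $\J M$ simulator calls and has total
cost $\mathcal O(\J MK^3\ln M)$.
\end{proposition}

\begin{proof}
The fixed point iteration for the Lewis weights is within a factor $\sqrt M$
after one step, and each further step halves the logarithm of this factor
\cite[Lemmas~3.2 and~3.5]{CP}. A step costs $\mathcal O(MK^2)$.

Next, $\|y_j\|_1\le S+M^4\eta\le2M^4\eta$. Along any segment in $\U_j$,
parametrized by $[0,1]$, the objective in \eqref{eq:regression} thus has second
derivative at most $2M^{10}\eta$. Suppose $u_j$ minimizes it within
$\zeta=\eta M^{-10}/4$. By Taylor's formula the left side of \eqref{eq:vi} is at
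most $\zeta/t+tM^{10}\eta$ for $0<t\le1$, which equals $\eta$ for $t=M^{-10}/2$.
Within its affine hull, $\U_j$ contains the ball of radius $\eta$ about
$2\eta\one$ and lies in the concentric ball of radius $M^4\eta$. The objective
varies by at most $\eta M^{\mathcal O(1)}$ on $\U_j$. Hence the ellipsoid method
reaches accuracy $\zeta$ in $\mathcal O(K^2\ln M)$ steps of cost
$\mathcal O(MK)$.
\end{proof}

Solving Theorem~\ref{thm:main} for $M$ gives the following, where
$\widetilde{\mathcal O}$ hides powers of $\ln(2\J BK/\varepsilon)$.

\begin{corollary}\label{cor:cost}
Let $0<\varepsilon<1$ and $\varrho(B)=0$. With probability at least $9/10$, a
price with relative error at most $\varepsilon$ and a stopping rule of value at
least $(1-\varepsilon)Y_0$ are obtained with, respectively,
\[
\widetilde{\mathcal O}\Bigl(\frac{\J^3BK}{\varepsilon^2}
+\frac{\J^3BK^2}{\varepsilon}\Bigr)
\qquad\text{and}\qquad
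\widetilde{\mathcal O}\Bigl(\frac{\J^5BK}{\varepsilon^2}
+\frac{\J^4BK^2}{\varepsilon}\Bigr)
\]
simulator calls. The same holds if $\varrho(B)\ln M$ is at most a small constant
times $\varepsilon^2$, respectively $\varepsilon^2/\J^2$.
\end{corollary}

\subsection{Lower bounds}
Here an algorithm knows the payoffs and the basis. It may make at most $N$
simulator calls, adaptively and from arbitrary states, and must succeed with
probability at least $9/10$ on each problem in the stated class.

\begin{proposition}\label{prop:lower}
\textup{(a)} Let $\J=2$, $B\ge8$ and $0<\varepsilon\le1/20$. Returning exercise
regions of value at least $(1-\varepsilon)Y_0$ for all problems with $K$ basis
functions and $\varrho(B)=0$ requires $N\ge BK/(6400\,\varepsilon^2)$.

\textup{(b)} For each $k\ge1$ there is a class of problems with $\J=K=k+1$ and
$2^{-k}\le Y_0\le4\cdot2^{-k}$ in which, almost surely,
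$v_{j+1}(X_{j+1})\le2c_j(X_j)$ and $c_j(X_j)=g_j(X_j)^+$ for some $g_j\in\V$, and
on which relative error $1/2$ for the price requires $N\ge\frac45\,2^k$.
\end{proposition}

The proof, by standard testing arguments, is in Appendix~\ref{app:lower}. Part
(a) matches the second bound of Corollary~\ref{cor:cost} up to logarithms when
$\J$ is fixed and $\varepsilon\le1/K$. Part (b) has no counterpart for absolute
errors, where taking positive parts does not increase covering numbers. It shows
that a bound on the statistical dimension of the model is not enough for
relative accuracy.

\section{Deep out-of-the-money options}\label{sec:bs}

Let $W$ be a Brownian motion in $\R^d$, and scale time so that the exercise dates
are $0,1,\dots,N$. The discounted payoffs are $F_i(W_i)\ge0$, with
$G:=\sum_i\|F_i(W_i)\|_{L^2}<\infty$. We assume that there is a convex cone
$\Gamma$ with nonempty interior such that
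\begin{equation}\label{eq:monotone}
F_i(x+z)\ge F_i(x)\qquad\text{for all }i,\ x\in\R^d,\ z\in\Gamma .
\end{equation}
In a Black--Scholes model with invertible volatility matrix, the log-prices are
an invertible affine function of $W_t$. Then \eqref{eq:monotone} holds for every
payoff that is monotone in each asset price, in a direction not depending on the
date. Examples are max-calls, basket puts, spreads and digitals. Polynomials in
$W_t$ are polynomials in the log-prices, which is the basis used in \cite{BRS}.

\begin{theorem}\label{thm:bs}
There are constants $C_1,C_2$, depending only on $d$ and $\Gamma$, such that the
following holds. Let $0<\varepsilon<1$ and
$\Lambda\ge\ln\bigl(eNG/(\varepsilon Y_0)\bigr)$. Divide each period into
$q=\lceil C_1\Lambda\rceil$ equal steps, with zero payoff at the new dates, so
that $\J=Nq$. Let $\V$ be the polynomials of degree at most $2\J q$, and let
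$M=\lceil\varepsilon^{-5}\J^{15}K^2\rceil$. With probability at least $9/10$,
Algorithm~\ref{alg:main} returns a price with relative error at most
$\varepsilon$ and a rule of value at least $(1-\varepsilon)Y_0$. Its total cost
is at most
\[
C_2\,\varepsilon^{-5}(N\Lambda)^{10d+17}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:bs}. The new dates do not change $Y_0$, and a
rule that stops at one of them can wait until maturity instead without loss. For
a max-call with growing strike, $G$ stays bounded, so the cost is polylogarithmic
in $1/Y_0$. We have not optimized the exponents, and methods that use the Gaussian
kernel explicitly can be much cheaper in this model. The theorem shows that a
general-purpose basis suffices for an algorithm that only simulates.

\section{Conclusions}\label{sec:concl}

The suggestion of \cite{BRS} that free sampling measures can handle rare payoffs
holds for general Markov chains, once the squared loss is replaced by relative
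entropy. The measures can be computed from the basis alone, and the familiar rate
$\sqrt{K/M}$ then governs the relative error. The size of the value enters only
through the quality of the basis and the one-step constant $B$.

We do not claim that the powers of $\J$ or the lower-order term $K^2/\varepsilon$
are optimal. The results are theoretical, and the practical performance of the
method remains to be tested.

\appendix
\section{Proofs}

In Appendices~\ref{app:stable}--\ref{app:rule}, $C$ denotes absolute constants
that may change from line to line. They do not depend on $c$, which is taken
small enough at the end. Note that $\eMK\le c$ implies $M\ge\J^2BKL/c^2$.

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

The function $\kl(a\|u)$ decreases when either argument moves towards the other.
Hence $\kl(\max(f,a)\|\max(f,u))\le\kl(a\|u)$ for every $f\ge0$. It is also
jointly convex and homogeneous of degree one, hence subadditive. Therefore
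\begin{equation}\label{eq:dp}
\KL(y_j^*\|y_j)\le\sum_m\kl\bigl(w_{j+1,m}v_{j+1}(x_{j+1,m})\,\big\|\,
V_{j+1,m}\bigr)\le D_{j+1}.
\end{equation}
For scalars, Young's inequality reads $y^*t\le\kl(y^*\|y)+y(e^t-1)$. With
$t=\ln(u^\circ/u)$ it gives
\[
y^*\ln\frac{u^\circ}{u}+u-u^\circ\le\kl(y^*\|y)
+\Bigl(\frac yu-1\Bigr)(u^\circ-u).
\]
Sum over $n$ and use \eqref{eq:dp} and \eqref{eq:vi} to get
\[
\sum_n\Bigl(y^*_{j,n}\ln\frac{u^\circ_n}{u_{j,n}}+u_{j,n}-u_n^\circ\Bigr)
\le D_{j+1}+\eta .
\]
With $a_j$ in place of $y_j^*$, the left side equals $D_j-\KL(a_j\|u^\circ)$. The
difference is the sum in the statement. \qed

\subsection{The regression noise}\label{app:noise}

We first record that, for $a\ge0$ and $u,\lambda>0$,
\begin{gather}
(\sqrt a-\sqrt u)^2\le\kl(a\|u)\le2\bigl(2+\ln^+(a/u)\bigr)(\sqrt a-\sqrt u)^2,
\label{eq:hell}\\
a\min\bigl(\lambda,|\ln(u/a)|\bigr)^2\le(2+\lambda)\,\kl(a\|u).\label{eq:var}
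\end{gather}
The case $a=0$ is clear, so take $a=1$ and $u=e^t$. Then
$\kl=(e^{t/2}-1)^2+2(e^{t/2}-1-t/2)$, which gives the lower bound in
\eqref{eq:hell}. For $t\ge0$ we have $t^2/2\le\kl\le2(e^{t/2}-1)^2$. For $t=-s<0$
we have $s^2/(2+s)\le\kl\le2s^2/(2+s)$ and $1-e^{-s/2}\ge s/(2+s)$. The other
bounds follow. Since $|a-u|\le2\sqrt a|\sqrt a-\sqrt u|+(\sqrt a-\sqrt u)^2$, we
also have, for vectors,
\begin{equation}\label{eq:pinsker}
\|a-u\|_1\le2\sqrt{\|a\|_1\KL(a\|u)}+\KL(a\|u).
\end{equation}

Put $\varrho=\varrho(B)+1/M$, so that $L\varrho\le2\eMK^2\le1$. Fix
$g_j\in\V_+$ such that the right side of \eqref{eq:defect}, evaluated at these
functions, is at most $\varrho$. Let
\[
\gamma_{j,n}=w_{j,n}g_j(x_{j,n}),\qquad
H_j=\sum_n(\sqrt{a_{j,n}}-\sqrt{\gamma_{j,n}})^2 .
\]
We now fix $j$ and drop it from $a,\gamma,\mu,I,\W$. By \eqref{eq:lewis} and
$\sum_nz_n^2/\mu_n\le\|z\|_1\max_n|z_n|/\mu_n$,
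\begin{equation}\label{eq:sens}
|z_n|\le2K\mu_n\|z\|_1\qquad\text{for all }z\in\W .
\end{equation}
Define the weighted offspring values and their truncations by
\[
Z_m=w_{j+1,m}v_{j+1}(x_{j+1,m}),\qquad
\widetilde Z_m=\min\Bigl(Z_m,\frac{Ba_{I_m}}{M\mu_{I_m}}\Bigr)
1_{\{a_{I_m}\le4\gamma_{I_m}\}} .
\]
Given $\F_j$, the triples $(I_m,Z_m,\widetilde Z_m)$ are i.i.d., and
\begin{equation}\label{eq:trunc}
\widetilde Z_m\le\frac{4B\gamma_{I_m}}{M\mu_{I_m}}\le
b_j:=\frac{8BK\|\gamma\|_1}{M},\qquad
\E[\widetilde Z_m\mid\F_j,I_m]\le\frac{4\gamma_{I_m}}{M\mu_{I_m}}.
\end{equation}
Let $\widetilde a_n=M\,\E[\widetilde Z_11_{\{I_1=n\}}\mid\F_j]\le a_n$. For
$h\in\R^M$ put
\[
N_j(h)=\sum_n(y^*_{j,n}-a_n)h_n,\qquad
\widetilde N_j(h)=\sum_m\widetilde Z_mh_{I_m}-\sum_n\widetilde a_nh_n .
\]
Then
\begin{equation}\label{eq:rest}
|N_j(h)-\widetilde N_j(h)|\le\|h\|_\infty T_j,\qquad
T_j:=\sum_m(Z_m-\widetilde Z_m)+\sum_n(a_n-\widetilde a_n).
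\end{equation}
By \eqref{eq:unbiased},
\[
\E T_j\le2\,\E\bigl(v_{j+1}(X_{j+1})-Bc_j(X_j)\bigr)^+
+2\,\nu_j\bigl(c_j1_{\{c_j>4g_j\}}\bigr).
\]
On $\{c_j>4g_j\}$ we have $c_j\le4(\sqrt{c_j}-\sqrt{g_j})^2$. Also
$\|\gamma\|_1\le2\|a\|_1+2H_j$. Together with \eqref{eq:mass} this yields
\begin{equation}\label{eq:means}
\sum_j\E H_j\le\varrho Y_0,\qquad\sum_j\E T_j\le8\varrho Y_0,\qquad
\E b_j\le\frac{32BKY_0}{M}.
\end{equation}
Set
\[
\theta=\frac1{4\J},\qquad\delta=\sqrt{\frac{BKL}M}+\frac{\J BK^2L^2}{M},
\qquad\text{so that}\quad\J\delta\le\eMK .
\]

\begin{lemma}\label{lem:noise}
Fix a deterministic $\eta>0$ and put $u^\circ=\gamma+2\eta\one$. On the event
$\{u^\circ\in\U_j(\eta)\}\in\F_j$, the following holds with conditional
probability at least $1-M^{-3}$. For all $u\in\U_j(\eta)$, with
$h_n=\ln(u_n/u^\circ_n)$,
\[
\widetilde N_j(h)\le\theta\bigl(\KL(a\|u)+\KL(a\|u^\circ)\bigr)
+C\delta\bigl(\|u-u^\circ\|_1+\eta\bigr).
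\]
\end{lemma}

\begin{proof}
We condition on $\F_j$ throughout. Fix $r>0$ and let
$\U^r=\{u\in\U_j(\eta):\|u-u^\circ\|_1\le r\}$. Note that $z=u-u^\circ\in\W$ and
$|h_n|\le3L$. Split $h=h'+h''$, where $h'=\max(h,-1)$ and $h''=\min(h+1,0)$.

\emph{Step 1: the part $h'$.} This step adapts the $\ell_1$ concentration
argument of \cite{CP}. Let $R_m=M\mu_{I_m}\widetilde Z_m/u^\circ_{I_m}$. By
\eqref{eq:trunc}, $0\le R_m\le4B$ and $\E[R_m\mid I_m]\le4$. The function
$\Phi(t)=\ln\max(1+t,1/e)$ is $e$-Lipschitz and vanishes at $0$, and
\[
\widetilde Z_mh'_{I_m}=\widetilde Z_m\Phi(t_m/\widetilde Z_m),\qquad
t_m:=\frac{R_mz_{I_m}}{M\mu_{I_m}},
\]
where the term is zero if $\widetilde Z_m=0$. Let $\sigma_m$ be independent
random signs. Symmetrization and the contraction principle
\cite[Lemma~6.3, Theorem~4.12]{LT}, each of which costs a factor $2$ inside a
convex increasing function, give for $\lambda>0$
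\begin{equation}\label{eq:contr}
\E\exp\Bigl(\lambda\sup_{\U^r}|\widetilde N_j(h')|\Bigr)\le
\E\exp\Bigl(4e\lambda\sup_{\U^r}\Bigl|\sum_m\sigma_mt_m\Bigr|\Bigr).
\end{equation}
Let $\mathsf k$ be the reproducing kernel of the subspace $\{z/\mu:z\in\W\}$ of
$L^2(\mu)$. Condition \eqref{eq:lewis} says that $\mathsf k(n,n)\le2K$. Hence
\[
|\mathsf k(n,i)|\le2K,\qquad\sum_i\mu_i\mathsf k(n,i)^2\le2K,\qquad
\frac{z_i}{\mu_i}=\sum_nz_n\mathsf k(n,i).
\]
So the last supremum in \eqref{eq:contr} is at most
$\frac rM\max_n|\sum_m\sigma_mR_m\mathsf k(n,I_m)|$. The summands are independent
and centered, bounded by $8BK$, and have variance at most $32BK$. Let
$s=\sqrt{L/(64BKM)}$, so that $8BKs\le1$, and take $\lambda=sM/(4er)$. Since
$e^x\le1+x+x^2$ for $|x|\le1$, the right side of \eqref{eq:contr} is at most
$2M\exp(32BKMs^2)=2M^{3/2}$. By Markov's inequality, with probability at least
$1-M^{-4}$,
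\begin{equation}\label{eq:step1}
\sup_{\U^r}|\widetilde N_j(h')|\le CL/\lambda\le Cr\sqrt{BKL/M}.
\end{equation}

\emph{Step 2: the part $h''$.} If $u\in\U^r$ and $h''_n\ne0$, then
$u_n<u_n^\circ/e$, and so $u^\circ_n\le2|z_n|\le4K\mu_nr$ by \eqref{eq:sens}.
Thus every $h''$ is supported on the fixed set $A=\{n:u_n^\circ\le4K\mu_nr\}$.
By \eqref{eq:trunc},
\[
\widetilde Z_m1_{\{I_m\in A\}}\le b:=\frac{16BKr}M,\qquad
\sum_{n\in A}\widetilde a_n\le Mb .
\]
For fixed $u$ and $\lambda>0$, the inequality $e^x\le1+x+x^2/2$, $x\le0$, gives
\[
\E\exp\bigl(\lambda\widetilde N_j(h'')\bigr)\le
\exp\Bigl(\tfrac12\lambda^2b\sum_n\widetilde a_n(h_n'')^2\Bigr).
\]
The set $\U^r$ has dimension at most $K$ and diameter at most $M^3\eta$ in the
maximum norm. It therefore contains an $(\eta/M)$-net of at most $(3M^4)^K$
points. Passing from $u$ to a nearest net point changes $h''$ only on $A$, by at
most $1/M$ in each entry. This changes $\widetilde N_j(h'')$ by at most $2b$, and
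the value of $\sum_n\widetilde a_n(h_n'')^2$ at the net point is at most
$2\sum_na_nh_n^2+2b$. A union bound shows that, with probability at least
$1-M^{-4}$,
\[
\widetilde N_j(h'')\le\lambda b\sum_na_nh_n^2+\lambda b^2+2b+\frac{CKL}\lambda
\qquad\text{for all }u\in\U^r .
\]
For $a_n>0$ we have
$|h_n|\le\min(3L,|\ln(u_n/a_n)|)+\min(3L,|\ln(u_n^\circ/a_n)|)$. So
\eqref{eq:var} gives $\sum_na_nh_n^2\le10L(\KL(a\|u)+\KL(a\|u^\circ))$. Taking
$\lambda=\theta/(10Lb)$, we obtain
\begin{equation}\label{eq:step2}
\widetilde N_j(h'')\le\theta\bigl(\KL(a\|u)+\KL(a\|u^\circ)\bigr)
+Cr\,\frac{\J BK^2L^2}{M}.
\end{equation}

\emph{Step 3.} We always have $\|u-u^\circ\|_1\le M^4\eta$. Apply
\eqref{eq:step1} and \eqref{eq:step2} for $r=2^i\eta$,
$0\le i\le\lceil4\log_2M\rceil$. As $M$ is large, the total failure probability
is at most $M^{-3}$. Every $u$ lies in $\U^r$ for one of these radii with
$r\le2\|u-u^\circ\|_1+\eta$.
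\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: continuation values and price}
\label{app:price}

Consider the conditions
\begin{equation}\label{eq:good}
\max_j\hn_j(v_j)\le100Y_0,\qquad\sum_j(H_j+T_j)\le900\varrho Y_0,\qquad
\frac{Y_0}2\le S\le100(\J+1)Y_0 .
\end{equation}
By \eqref{eq:unbiased}, $\hn_j(v_j)$ is a nonnegative supermartingale started at
$Y_0$. The maximal inequality and Markov's inequality show that each of the three
upper bounds fails with probability at most $1/100$.

For the lower bound on $S$, note that
$N_j(\one)=\hn_{j+1}(v_{j+1})-\hn_j(c_j)$ and $v_j\le f_j+c_j$. Telescoping gives
$Y_0\le S-\sum_jN_j(\one)$. By \eqref{eq:trunc},
$\E[\widetilde N_j(\one)^2\mid\F_j]\le b_j\|a_j\|_1$. Hence
$\E|\widetilde N_j(\one)|\le(\E b_j\,\E\|a_j\|_1)^{1/2}$, and \eqref{eq:rest} and
\eqref{eq:means} give
\[
\E\sum_j|N_j(\one)|\le\bigl(\J\sqrt{32BK/M}+8\varrho\bigr)Y_0\le Y_0/200 .
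\]
So $S<Y_0/2$ has probability at most $1/100$.

Under \eqref{eq:good}, the $\eta$ of the algorithm lies in a deterministic set of
at most $M$ powers of two. Moreover $\|a_j\|_1$ and $\|\gamma_j\|_1$ are at most
$CY_0\le C'M^2\eta\le(M^3-2)\eta$. In particular
$u_j^\circ:=\gamma_j+2\eta\one$ belongs to $\U_j$. Apply Lemma~\ref{lem:noise} to
every date and every possible value of $\eta$. This adds at most
$\J M^{-2}\le1/100$ to the failure probability. So, with probability at least
$95/100$, both \eqref{eq:good} and the conclusion of Lemma~\ref{lem:noise} hold
for the actual $\eta$ and all $j$. We work on this event.

Let $A_j=\KL(a_j\|u_j^\circ)$. Since $a_{j,n}/u^\circ_{j,n}\le M^3$,
\eqref{eq:hell} gives
\begin{equation}\label{eq:A}
A_j\le20L\,(H_j+2M\eta).
\end{equation}
Lemmas~\ref{lem:stable} and~\ref{lem:noise}, together with \eqref{eq:rest}, yield
\[
D_j\le D_{j+1}+A_j+3LT_j+\theta(D_j+A_j)
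+C\delta\bigl(\|u_j-u_j^\circ\|_1+\eta\bigr)+\eta .
\]
By \eqref{eq:pinsker} and \eqref{eq:good},
\[
\|u_j-u_j^\circ\|_1\le20\sqrt{Y_0}\bigl(\sqrt{D_j}+\sqrt{A_j}\bigr)+D_j+A_j .
\]
We have $C\delta\le\theta/2$ because $\J\delta\le c$. The inequality of
arithmetic and geometric means then gives
$C\delta\|u_j-u_j^\circ\|_1\le\theta(D_j+A_j)+C'\J\delta^2Y_0$. Consequently
\[
\Bigl(1-\frac1{2\J}\Bigr)D_j\le D_{j+1}+2A_j+3LT_j+C\J\delta^2Y_0+2\eta .
\]
Iterate from $D_\J=0$, using $(1-1/(2\J))^\J\ge1/2$. By \eqref{eq:good},
\eqref{eq:A} and $M\eta\le C\J Y_0/M$,
\[
\max_jD_j\le C\Bigl(L\varrho+\J^2\delta^2+\frac{\J^2L}M\Bigr)Y_0
\le C\eMK^2Y_0 .
\]
Finally $\hn_j(|\overline c_j-c_j|)\le\|u_j-a_j\|_1+2M\eta$, so
\eqref{eq:pinsker} proves \eqref{eq:cont}. Since $\hn_0=\delta_{x_0}$,
\eqref{eq:price} follows.

\subsection{Proof of Theorem~\ref{thm:main}: the stopping rule}\label{app:rule}

For $g\in\V$ put
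\[
\chi_{j,g}=\bigl|1_{\{f_j\ge g\}}-1_{\{f_j\ge c_j\}}\bigr|,\qquad
\ell_{j,g}=|f_j-c_j|\,\chi_{j,g}\le|g-c_j| .
\]
Conditionally on $\F_\J$, telescoping $v_j(X_j)$ up to $\overline\tau$ gives
\begin{align}
Y_0-\E f_{\overline\tau}(X_{\overline\tau})
&=\sum_{j<\J}\E\bigl[1_{\{\overline\tau>j\}}(f_j-c_j)^+(X_j)
+1_{\{\overline\tau=j\}}(c_j-f_j)^+(X_j)\bigr]\notag\\
&\le\sum_{j<\J}\nu_j(\ell_{j,\overline c_j}).\label{eq:loss}
\end{align}
The bound \eqref{eq:cont} controls these losses under $\hn_j$. It remains to pass
to $\nu_j$, uniformly in $g$.

Write $P_{i,j}=P_i\cdots P_{j-1}$, with $P_{j,j}$ the identity, and let
$\beta=1/\J$. For $i<j<\J$ define
\[
\Xi_{ij}=\sup_{g\in\V}\Bigl(\hn_i(P_{i,j}\ell_{j,g})
-(1+\beta)\,\hn_{i+1}(P_{i+1,j}\ell_{j,g})\Bigr)^+ .
\]
Suprema over the finite-dimensional space $\V$ are measurable once the
probability space is completed. Since $\hn_0P_{0,j}=\nu_j$, iteration gives
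\begin{equation}\label{eq:transfer}
\nu_j(\ell_{j,g})\le e\Bigl(\hn_j(\ell_{j,g})+\sum_{i<j}\Xi_{ij}\Bigr)
\qquad\text{for all }g\in\V .
\end{equation}
We claim that
\begin{equation}\label{eq:Xi}
\E\,\Xi_{ij}\le\E T_i+C\J KL\,\E b_i .
\end{equation}

As $|f_j-c_j|\le v_j$ and $P_{i+1,j}v_j\le v_{i+1}$, the kernel
\[
Q(x,d\xi)=\frac{|f_j-c_j|(\xi)\,P_{i+1,j}(x,d\xi)}{v_{i+1}(x)}
\]
has mass at most one. We take $Q=0$ where $v_{i+1}=0$. Put the missing mass on an
extra point at which all $\chi_{j,g}$ vanish. Given $\F_{i+1}$, draw independent
$\xi_m\sim Q(x_{i+1,m},\cdot)$. With $Z_m,\widetilde Z_m$ referring to the step
from $i$ to $i+1$, set $U_m(g)=\widetilde Z_m\chi_{j,g}(\xi_m)\in[0,b_i]$. Then
\begin{align*}
\hn_{i+1}(P_{i+1,j}\ell_{j,g})
&=\E\Bigl[\sum_mZ_m\chi_{j,g}(\xi_m)\Bigm|\F_{i+1}\Bigr]
\ge\E\Bigl[\sum_mU_m(g)\Bigm|\F_{i+1}\Bigr],\\
\hn_i(P_{i,j}\ell_{j,g})&\le\E\Bigl[\sum_mU_m(g)\Bigm|\F_i\Bigr]+T_i .
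\end{align*}
Given $\F_i$, the processes $U_m(\cdot)$ are i.i.d. Let $U_m'$ be independent
copies, and adjoin to $\V$ an index at which all of them vanish. Jensen's
inequality and symmetrization with an offset, as in \cite{LRS}, give
\begin{align*}
\E\,\Xi_{ij}-\E T_i&\le\E\sup_g\sum_m\bigl(U'_m(g)-(1+\beta)U_m(g)\bigr)\\
&\le2\,\E\sup_g\sum_m\Bigl(\bigl(1+\tfrac\beta2\bigr)\sigma_m
-\tfrac\beta2\Bigr)U_m(g).
\end{align*}
Here we used $U'-(1+\beta)U=(1+\frac\beta2)(U'-U)-\frac\beta2(U'+U)$.

The sets $\{f_j\ge g\}$, $g\in\V$, have VC dimension at most $K+1$. By Sauer's
lemma the vector $(U_m(g))_m$ takes at most $(M+1)^{K+1}+1$ values. Fix one of
them and let $\lambda=\beta/((1+\beta/2)^2b_i)$; if $b_i=0$ there is nothing to
prove. Since $U_m^2\le b_iU_m$, the exponential of $\lambda$ times the last sum
has expectation at most one over the signs. So the expected maximum over the
signs is at most $CKL/\lambda$. This proves \eqref{eq:Xi}.

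By \eqref{eq:Xi} and \eqref{eq:means},
\[
\E\sum_{i<j<\J}\Xi_{ij}\le C\Bigl(\J\varrho+\frac{\J^3BK^2L}M\Bigr)Y_0
\le C\J\eMK Y_0 .
\]
With probability at least $99/100$ the sum is at most $100$ times this bound.
Intersect with the event of Appendix~\ref{app:price}, and combine
\eqref{eq:loss}, \eqref{eq:transfer} and \eqref{eq:cont}. This gives
\eqref{eq:rule}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

(a) Use states $(k,\zeta)\in\{1,\dots,K\}\times\{0,1\}$, with the indicators of
the first coordinate as basis. Let $X_1=(k,0)$ with $k$ uniform, and let
$X_2=(k,\zeta)$, where $\zeta=1$ with probability
\[
q_k=\frac{2(1+10\varepsilon s_k)}B\in\Bigl[\frac1B,\frac3B\Bigr],\qquad
s\in\{-1,1\}^K .
\]
Take $f_0=0$, $f_1=2/B$ and $f_2=\zeta$. Then $\varrho(B)=0$ and $Y_0\le3/B$. A
wrong decision at $(k,0)$ costs $20\varepsilon/(BK)$, so a successful rule errs
on at most $0.15K$ states. For uniformly random $s$, the expected fraction of
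wrong decisions is therefore at most $1/4$.

Let $N_k$ be the number of calls that sample from $q_k$. By the chain rule, the
relative entropy between the laws of the observations under $s$ and under $s$
with $s_k$ reversed is at most $3200\,\varepsilon^2\E_sN_k/B$. The inequalities
of Pinsker and Jensen show that the expected fraction of wrong decisions is at
least $\frac12\bigl(1-\sqrt{1600\,\varepsilon^2N/(BK)}\bigr)$. Comparing the two
bounds proves (a).

(b) The state has $k$ coordinates $x^1,\dots,x^k$ and a reward coordinate, all
initially zero. Step $j\le k$ sets $x^j$ to a fair random sign. The last step sets
the reward to $r1_{\{x=s\}}$, where $s\in\{-1,1\}^k$ and $r\in\{1,4\}$ are unknown.
The payoff is the reward at the last date and zero before. With the basis
$1,x^1,\dots,x^k$, along the chain
\[
c_j=r\,2^{j-k}\Bigl(\sum_{i\le j}s_ix^i-j+1\Bigr)^+,\qquad Y_0=r\,2^{-k},
\]
and $v_{j+1}\le2c_j$. Let $(s,r)$ be uniform. Until the last step is simulated
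from $x=s$, the observations are those of the chain without reward. So this
happens with probability at most $N2^{-k}$, and otherwise the output is
independent of $r$. An estimate with relative error at most $1/2$ determines $r$.
Hence $\frac9{10}\le\frac12+\frac12N2^{-k}$. \qed

\subsection{Proof of Theorem~\ref{thm:bs}}\label{app:bs}

Here constants may depend on $d$ and $\Gamma$, but not on $C_1$ until the final
cost estimate. Put $h=1/q$, $X_j=W_{jh}$ and $p=\J q$. Let $\phi_t$ be the density
of $N(0,tI)$. We have
\begin{equation}\label{eq:dom}
v_j(X_j)\le\sum_{i\ge jh}\E[F_i(W_i)\mid X_j],\qquad\text{hence}\qquad
\|v_j\|_{L^2(\nu_j)}\le G .
\end{equation}

\emph{Approximation by nonnegative polynomials.} At $j=0$ a constant is exact. Let
$j\ge1$, and let $\Pi$ be the projection in $L^2(\nu_j)$ onto the polynomials of
degree at most $p$. Put $k_y(x)=\sqrt{\phi_h(y-x)}$, so that
$c_j=\int k_y^2\,v_{j+1}(y)\,dy$, and define
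\[
g=\int(\Pi k_y)^2\,v_{j+1}(y)\,dy,\qquad E(y)=\|k_y-\Pi k_y\|^2_{L^2(\nu_j)} .
\]
Since $\|k_y\|^2_{L^2(\nu_j)}=\phi_{(j+1)h}(y)$, the integral converges,
$g\in\V_+$, and $E\le\phi_{(j+1)h}$. The reverse triangle inequality in
$L^2(v_{j+1}(y)\,dy)$, Cauchy--Schwarz and \eqref{eq:dom} give
\[
\nu_j\bigl((\sqrt{c_j}-\sqrt g)^2\bigr)\le\int E(y)v_{j+1}(y)\,dy
\le G\Bigl(\int E(y)\,dy\Bigr)^{1/2}.
\]
By Plancherel's theorem in $y$,
\[
\int E(y)\,dy=\E\bigl\|(1-\Pi)e^{\mathrm i\langle\omega,\cdot\rangle}
\bigr\|^2_{L^2(\nu_j)},\qquad\omega\sim N\bigl(0,I/(4h)\bigr).
\]
The generating function of the Hermite polynomials shows that the squared norms
of the components of $e^{\mathrm i\langle\omega,\cdot\rangle}$ of degrees
$0,1,2,\dots$ are the Poisson probabilities with mean $jh|\omega|^2$. Chernoff's
bound with base $1+1/j$ therefore gives
\[
\int E(y)\,dy\le(1+1/j)^{-p}\,\E e^{h|\omega|^2}\le2^{-p/\J}\,2^{d/2}.
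\]
So the first term in braces in \eqref{eq:defect} is at most $CG\,2^{-q/2}$.

\emph{Large one-step ratios.} By backward induction, every $v_j$ has the
monotonicity property \eqref{eq:monotone}. Let $\xi=(X_{j+1}-X_j)/\sqrt h$. Since
$|\xi+z|^2/2\le0.6|\xi|^2+3|z|^2$,
\[
c_j(X_j)\ge v_{j+1}(X_{j+1})\int_\Gamma\phi_1(\xi+z)\,dz
\ge\kappa\,e^{-0.6|\xi|^2}v_{j+1}(X_{j+1}),
\]
where $\kappa=(2\pi)^{-d/2}\int_\Gamma e^{-3|z|^2}dz>0$. For $B\ge1/\kappa$ define
$r\ge0$ by $\kappa B=e^{0.6r^2}$. By \eqref{eq:dom} and the Markov property, the
second term in braces in \eqref{eq:defect} is at most
\[
\E\bigl[v_{j+1}(X_{j+1})1_{\{|\xi|>r\}}\bigr]
\le\sum_{i\ge(j+1)h}\E\bigl[F_i(W_i)1_{\{|\xi|>r\}}\bigr].
\]
For each such $i\ge1$ write $\xi=\sqrt h\,W_i/i+\zeta$. Here $\zeta$ is centered
Gaussian, independent of $W_i$, with covariance at most $I$. On
$\{|W_i|^2\le iq\}$ we have $|\xi-\zeta|\le1$. The complement of this event has
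probability at most $2^{d/2}e^{-q/4}$. Moreover
$\PP(|\zeta|>r-1)\le Ce^{-0.4r^2}\le CB^{-2/3}$ and $\E F_i(W_i)\le Y_0$. Using
independence on the event and Cauchy--Schwarz on its complement, we bound the sum
by $C(NY_0B^{-2/3}+Ge^{-q/8})$.

\emph{Choice of parameters.} We have shown that
\[
\varrho(B)\le C\J\bigl(NB^{-2/3}+(G/Y_0)\,e^{-q/8}\bigr).
\]
Take $B=\varepsilon^{-3}\J^9$. For $C_1$ large we have $B\ge1/\kappa$ and
$e^{q/8}\ge q^5e^{5\Lambda}\ge\J^5G/(\varepsilon^2Y_0)$. Hence
$\varrho(B)\le C\varepsilon^2\J^{-4}$. Further, $K\le(3\J^2)^d$,
$M\ge\varepsilon^{-2}\J^6BK^2$ and $L\le C\J$. It follows that
\[
\J\eMK\le C\varepsilon\Bigl(\frac{\sqrt L}{\J}+\frac{L^2}{\J^3}\Bigr)
\le\frac{C\varepsilon}{\sqrt\J}.
\]
As $\J\ge C_1$, Theorem~\ref{thm:main} gives both accuracy claims once $C_1$ is
large. By Proposition~\ref{prop:cost} the total cost is at most
$C\J MK^3L\le C\varepsilon^{-5}\J^{17}K^5$, which is the stated bound. \qed

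\end{document}
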